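# Selfish routing with supply and demand constraints on general single origin–destination networks: existence, uniqueness and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toso, Frasca and Kibangou described the Wardrop equilibria of a routing game built on the cell transmission model, for networks of parallel routes. This paper treats every network with one origin and one destination, with first-in-first-out diverges and priority merges. We characterize the equilibria and prove that an equilibrium without gridlock exists for every exogenous flow. Equilibrium flows and densities are unique for almost all parameters and exogenous flows if and only if routes merge only at the destination, and we then give them explicitly. General networks are universal: their equilibria reproduce the solution set of any variational inequality on a cube defined by rational polynomials. Consequently, computing an exact equilibrium is FIXP-complete, and deciding whether some equilibrium transfers the whole exogenous flow is $\exists\mathbb R$-complete.

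**Index Terms:** Transportation networks, Wardrop equilibrium, cell transmission model, computational complexity.

## I. Introduction

In a classical non-atomic routing game, travel times increase with flow and the Wardrop equilibria solve a convex program [1]. A real road, however, stores only finitely many vehicles. Once it is full, its queue spreads upstream and delays drivers who never meant to use it. The cell transmission model (CTM) [2], [3] describes this effect through the supply and demand functions of the links.

Toso, Frasca and Kibangou [4] studied selfish routing in the steady states of the CTM. Their main theorem concerns parallel routes, each with a unique bottleneck, with distinct characteristic travel times and an exogenous flow not exceeding the min-cut capacity. It lists the equilibria and shows that they can be *partially transferring*, meaning that some of the flow never enters the network. For other topologies, [4] gives one example. It asks for a general theory and, in particular, whether equilibria can be computed from an optimization problem like the classical one. We address both questions, using the junction rules of the CTM.

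### A. Contribution

All our results concern one origin–destination pair, the link model of [4], first-in-first-out (FIFO) diverges, and merges with fixed positive priorities.

First, we characterize the equilibria on every such network, with or without cycles, and prove that one always exists (Theorem 1). No assumption on bottlenecks, ties or the size of the exogenous flow is needed.

Second, we determine how far the explicit picture of [4] extends. If routes merge only at the destination and there are no ties at junctions, a recursion gives the equilibria and the exact threshold for full transfer (Theorem 2). This case contains [4, Theorem 1]. The networks that merge only at the destination are exactly those with a generically unique equilibrium (Theorem 3).

Third, we show that the equilibria of acyclic networks reproduce every variational inequality on a cube defined by rational polynomials (Theorem 4). In general, therefore, the equilibria are neither the solutions of a convex program nor expressible by radicals. We also obtain the exact complexity of finding an equilibrium and of deciding full transfer.

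### B. Related work

Parallel networks with density-dependent travel times, but no supply and demand mechanism, are studied in [5]. Daganzo [6] observed that a short route with little storage can block a diverge while a longer route stays empty. This mechanism underlies our constructions. With unlimited storage, stationary equilibria are minimum-cost flows and queueing delays are dual variables [7]. We use the same duality.

For limited storage, Smith et al. [8] prove that steady-state equilibria exist when storage is large or prices are applied. Jin [9] proves that stationary states exist on general networks when route proportions are *given*, by applying Brouwer's theorem to junction levels. We borrow such levels, but here routes are chosen selfishly and gridlock has to be ruled out. Dynamic equilibria with spillback are constructed in [10], assuming that queues never reach the source, and they need not settle to a steady state [11].

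Topological criteria for uniqueness in a different game, with heterogeneous users, are due to Milchtaich [12]. Universality and FIXP-completeness are known for Nash equilibria [13], [14]. The replacement of multiplication by inversion comes from [15]. Non-quadratic gates and variational inequalities on boxes also appear in recent FIXP-hardness proofs for auctions and markets [16], [17]. What we add is their realization by steady traffic.

### C. Paper organization

Section II sets up the model. Section III covers existence, characterization and uniqueness. Section IV proves universality and its consequences. Section V lists open questions.

## II. Network modeling

The network $\mathcal G=(\mathcal V,\mathcal L)$ is a finite directed multigraph. Its origin $o$ has no incoming link and receives an exogenous flow $\Phi>0$. Its destination $t$ has no outgoing link. The other nodes are *junctions*. A *route* is a simple path from $o$ to $t$, and every node and link lies on a route. We write $I_u$ and $O_u$ for the sets of links entering and leaving $u$.

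### A. Characterization of the network links

As in [4], link $l$ has length $L_l$, free-flow speed $v_l$, capacity $\bar f_l$ and jam density $\bar x_l>\bar f_l/v_l$. At density $x_l\in[0,\bar x_l]$, its supply and demand are
$$s_l=\min\{\bar f_l,\,w_l(\bar x_l-x_l)\},\qquad d_l=\min\{v_lx_l,\,\bar f_l\},$$
where $w_l=\bar f_l/(\bar x_l-\bar f_l/v_l)$. Each link also has a *priority* $p_l>0$, with $\sum_{l\in I_u}p_l=1$ for $u\ne o$.

We describe a link by its capacity, its free-flow time $a_l=L_l/v_l$ and its *storage* $N_l=L_l\bar x_l$. Every positive triple with $N_l>a_l\bar f_l$ arises in this way.

### B. Traffic assignments

A *routing vector* is a vector $R\in\mathbb R_{\ge0}^{\mathcal L}$ with $\sum_{l\in O_u}R_l=1$ for all $u\neq t$. The boundary rules are those of [4]: a link leaving $o$ has inflow $\min\{\Phi R_l,s_l\}$, and a link entering $t$ has outflow $d_l$.

The flow through a junction $u$ is
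$$F_u=\min\Big\{\sum_{l\in I_u}d_l,\ \min_{l\in O_u:\,R_l>0}\frac{s_l}{R_l}\Big\}.\tag{1}$$
A link $l\in O_u$ has inflow $R_lF_u$. A link $l\in I_u$ has outflow
$$\min\{d_l,\ p_l\theta_u\},\tag{2}$$
where the *level* $\theta_u\in[0,\infty]$ is the largest value for which these outflows sum to $F_u$. Any value with the correct sum gives the same outflows. Rules (1) and (2) combine the FIFO diverge and the priority merge of [3]. Between two links in series they reduce to the rule of [4].

**Definition 1.** A *traffic assignment* is a pair $(R,x)$ such that the inflow and outflow of each link have a common value $f_l$, and $x_l=0$ whenever $f_l=0$. Its *throughput* is $|f|=\sum_{l\in O_o}f_l$. It is *fully transferring* if $|f|=\Phi$, and *partially transferring* otherwise.

The requirement on links without flow excludes gridlock. It is automatic on acyclic networks, because an occupied link without flow must be followed by another such link.

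### C. Link travel times

The travel time is $\tau_l=L_lx_l/f_l$ if $f_l>0$, and $\tau_l=a_l$ on an empty link. Define
$$b_l(f)=a_l+N_l\Big(\frac1f-\frac1{\bar f_l}\Big),\qquad b_l(0)=\infty .\tag{3}$$
Note that $b_l(f)<N_l/f$ for $f>0$.

**Proposition 1.** *Let $f_l>0$. Then $f_l\le\min\{d_l,s_l\}$ if and only if $a_l\le\tau_l\le b_l(f_l)$. In that case, $d_l>f_l$ if and only if $\tau_l>a_l$, and $s_l=f_l$ if and only if $\tau_l=b_l(f_l)$.*

*Proof.* The inequalities $f_l\le v_lx_l$, $f_l\le w_l(\bar x_l-x_l)$ and $f_l\le\bar f_l$ are equivalent to $a_l\le\tau_l$, $\tau_l\le b_l(f_l)$ and $a_l\le b_l(f_l)$ respectively, with the same equality cases. This proves the first claim, and the other two when $f_l<\bar f_l$. If $f_l=\bar f_l$, then $d_l=s_l=f_l$ and $a_l=\tau_l=b_l(f_l)$. ∎

We call a link *used* if $f_l>0$, *saturated* if $f_l=\bar f_l$, *queued* if $\tau_l>a_l$, and *full* if $\tau_l=b_l(f_l)$. A saturated link is full and not queued. A full link is either saturated or queued. A node is *blocked* if one of its outgoing links is full.

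## III. Non-atomic routing game

### A. Wardrop equilibria

**Definition 2.** A *Wardrop equilibrium* (WE) is a traffic assignment in which every link $l$ with $R_l>0$ begins a quickest path from its tail to $t$.

On parallel networks this is the notion used in [4].

Consider triples $(f,\pi,\theta)$ made of link flows $f$, potentials $\pi\in\mathbb R^{\mathcal V}$ with $\pi_t=0$, and levels $\theta_u\in(0,\infty]$ for $u\ne o$, with $\theta_t=\infty$. For $l=(u,u')$ put
$$\Delta_l=\pi_u-\pi_{u'},\qquad \tau_l=\max\{a_l,\Delta_l\},\qquad x_l=f_l\tau_l/L_l.\tag{4}$$
We impose four conditions.

- **(E1)** The flow is conserved at junctions, and $|f|\le\Phi$.
- **(E2)** For every $l=(u,u')$, $0\le f_l\le p_l\theta_{u'}$. Moreover, $f_l=0$ if $\Delta_l<a_l$, and $f_l=p_l\theta_{u'}$ if $\Delta_l>a_l$.
- **(E3)** For every $l$, $\tau_l\le b_l(f_l)$.
- **(E4)** Every junction with $\theta_u<\infty$ is blocked. If $|f|<\Phi$, the origin is blocked.

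In particular, a queued link always ends at a blocked junction. Summing (E2) over $I_u$ also shows that $\theta_u$ is at least the inflow of $u$.

**Theorem 1 (Existence and characterization of the WEs).** *For every network and every $\Phi>0$, a WE exists. A pair $(f,x)$ belongs to a WE if and only if it is obtained through (4) from a triple satisfying (E1)–(E4). The equilibrium travel time is then $\pi_o$, and the triple can be chosen so that each $\pi_u$ is the least travel time from $u$ to $t$.*

The existence part rests on the following lemma. We write $[\,\cdot\,]_0^c$ for the projection onto $[0,c]$.

**Lemma 1.** *The system (E1)–(E4) has a solution.*

*Proof.* Let $p=\min_lp_l$ and set
$$\delta=p^{|\mathcal V|}\min_l\bar f_l,\qquad D=\frac{\max_lN_l}{\delta},\qquad \Pi=|\mathcal V|D,\qquad M=\frac{2\max_l\bar f_l}{p}.$$
Put $M_o=\Phi$, and $M_u=M$ at junctions. Consider the box of variables $f_l\in[0,M]$, $\pi_u\in[0,\Pi]$ and $\theta_u\in[0,M_u]$ for $u\neq t$. Fix $\pi_t=0$ and, for now, $\theta_t=M$.

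Let $\mathrm{in}_u$ and $\mathrm{out}_u$ be the total flows entering and leaving $u$, with the convention $\mathrm{in}_o=\theta_o$. Let
$$E_u=\max_{l\in O_u}\big\{f_l(\tau_l-a_l+N_l/\bar f_l)-N_l\big\}.$$
The expression in braces has the sign of $\tau_l-b_l(f_l)$. By Brouwer's theorem, the continuous self-map of the box
$$\begin{aligned}f_l&\mapsto[f_l+\Delta_l-a_l]_0^{p_l\theta_{u'}},\qquad l=(u,u'),\\ \pi_u&\mapsto[\pi_u+\mathrm{in}_u-\mathrm{out}_u]_0^{\Pi},\\ \theta_u&\mapsto[\theta_u-E_u]_0^{M_u}\end{aligned}\tag{5}$$
has a fixed point. Consider any fixed point. The first line gives (E2).

1. *No node creates flow.* If $\mathrm{out}_u>\mathrm{in}_u$, then $\pi_u=0$. Hence $\Delta_l\le0$ on $O_u$ and $\mathrm{out}_u=0$, a contradiction.

2. *Storage is respected.* If $E_u>0$, then $\theta_u=0$, so $\mathrm{in}_u=0$. Step 1 gives $\mathrm{out}_u=0$ and thus $E_u<0$, a contradiction. So (E3) holds, and in particular $f_l\le\bar f_l$. If $\theta_u<M_u$, then $E_u=0$, so $u$ is blocked and $\theta_u\ge\mathrm{in}_u\ge\mathrm{out}_u>0$.

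3. *Every queued link carries at least $\delta$.* Let $l=(u,u')$ be queued. Then $p_l\theta_{u'}=f_l\le\bar f_l<p_lM$, so $u'$ is a blocked junction. A full link $l'\in O_{u'}$ satisfies $f_l\ge p\,\mathrm{in}_{u'}\ge pf_{l'}$. If $l'$ is queued, repeat the argument from $l'$. Potentials decrease strictly along queued links, so we reach a saturated link in fewer than $|\mathcal V|$ steps. Thus $f_l\ge\delta$.

4. *No node absorbs flow.* A queued link has $\Delta_l\le b_l(f_l)<N_l/\delta\le D$. Any other link has $\Delta_l\le a_l<D$. Summing along a simple path to $t$ gives $\pi_u<\Pi$, whence $\mathrm{in}_u\le\mathrm{out}_u$.

Steps 1 and 4 give (E1), with $|f|=\theta_o$. By step 3, no queued link enters a node of level $M$. We can therefore replace these levels by $\infty$ without affecting (E2). Step 2 then gives (E4) and the positivity of the levels. ∎

*Proof of Theorem 1.* By Lemma 1, only the characterization remains.

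Take a WE with its levels, and let $\pi_u$ be the least travel time from $u$ to $t$. A zero level would leave an occupied link without flow, so all levels are positive. Used links have $\Delta_l=\tau_l\geq a_l$, and empty links have $\Delta_l\le a_l$. This gives (4). Condition (E1) is clear, and (E3) follows from Proposition 1. A queued link has $d_l>f_l$, so it ends at a junction, and (2) gives (E2).

If $\theta_u<\infty$, the minimum in (1) is attained by a supply, so $f_l=s_l$ for some $l\in O_u$. The same holds at $o$ if $|f|<\Phi$. Such a link is used, since an empty link has positive supply. It is therefore full, which proves (E4).

Conversely, take a triple satisfying (E1)–(E4). Then $x_l\le\bar x_l$ by (E3), and $|f|>0$ by (E4). Every path from $u$ to $t$ takes at least $\pi_u$, with equality if all its links are used. Potentials decrease strictly along used links and flow is conserved, so every used link begins such a path.

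At a junction with positive outflow, take $R_l$ proportional to $f_l$. At any other junction, select the first link of a quickest path. At $o$, take $R_l=f_l/\Phi$ and add the remainder $1-|f|/\Phi$, if positive, to a full link. This routing vector satisfies the Wardrop condition.

By Proposition 1, $f_l\le\min\{d_l,s_l\}$, with $f_l=d_l$ unless $l$ is queued, and $f_l=s_l$ if $l$ is full. The boundary rules follow, and (E2) gives $f_l=\min\{d_l,p_l\theta_{u'}\}$. The flow through a junction is at most both terms of (1). It equals the first if $\theta_u=\infty$, and the second otherwise, by (E4). Hence $(R,x)$ is a traffic assignment with flows $f$. ∎

**Example 1.** The Wheatstone example of [4, Section IV] has flows $(800,700,800,0,1500)$. Link 1 is full. Link 2 is queued and merges with the saturated link 3 into the saturated link 5. This state satisfies (E1)–(E4) whenever $p_3\ge8/15$, with $\pi_o=1.375$ h.

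### B. Merge-free networks

A network is *merge-free* if every junction has exactly one incoming link. It is then a tree rooted at $o$ whose leaves are identified with $t$.

Working backward from $t$, we attach three objects to each node or link $e$: a nondecreasing right-continuous step function $g_e$, an *effective capacity* $c_e$, and an interval $J_e=[T_e^-,T_e^+]$. They define the staircase
$$\Gamma_e=\{(f,\sigma):\ \sigma\le T_e^+,\ \ g_e(\sigma-)\le f\le g_e(\sigma)\}.$$
Start from $c_t=\infty$ and $J_t=\{0\}$, with $g_t(\sigma)=0$ for $\sigma<0$ and $g_t(\sigma)=\infty$ otherwise. For a link $l=(u,u')$, set
$$g_l(\sigma)=\min\{\bar f_l,\,g_{u'}(\sigma-a_l)\},\qquad c_l=\min\{\bar f_l,c_{u'}\},$$
$$J_l=\begin{cases}b_l(c_{u'})+J_{u'},& c_{u'}<\bar f_l,\\ a_l+\{\sigma:(\bar f_l,\sigma)\in\Gamma_{u'}\},& c_{u'}\ge\bar f_l.\end{cases}$$
For a node $u\ne t$, set
$$T_u^\pm=\min_{l\in O_u}T_l^\pm,\qquad g_u(\sigma)=\sum_{l\in O_u}g_l(\min\{\sigma,T_u^+\}),\qquad c_u=g_u(T_u^+).$$

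**Assumption 1 (No ties at junctions).** If $l$ and $l'$ are distinct links leaving a junction $u$, then $g_{l'}$ has no jump in the possibly empty interval $[T_l^-,T_u^+]$.

Nothing is required at the origin, so every parallel network satisfies this assumption.

**Theorem 2 (Explicit form of the WEs).** *Let $\mathcal G$ be merge-free and satisfy Assumption 1. There is a WE with travel time $\sigma$ and entering flows $(f_l)_{l\in O_o}$ if and only if $(f_l,\sigma)\in\Gamma_l$ for all $l\in O_o$ and one of the following holds:*

- *$|f|=\Phi$;*
- *$|f|<\Phi$, and some $l\in O_o$ has $f_l=c_l$ and $\sigma\in J_l$.*

*A fully transferring WE exists if and only if $\Phi\le c_o$. Every WE flow minimizes $\sum_la_lf_l$ among the flows of the same throughput with $0\le f_l\le c_l$.*

For the proof, a *state below* $l=(u,u')$ is a choice of $\pi_u$, of $f_l$ and of all variables downstream of $l$ that satisfies (E1)–(E4) on $l$ and downstream of it. No condition is imposed at $u$.

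**Lemma 2.** *Under the hypotheses of Theorem 2, the pairs $(f_l,\pi_u)$ of the states below $l$ form the set $\Gamma_l$. Those attainable with $l$ full form $\{c_l\}\times J_l$. Moreover, $g_l=c_l$ on $[T_l^-,\infty)$.*

*Proof.* We use induction from $t$. If $u'=t$, the link cannot be queued, and the claims follow from (E2) and (E3).

Let $u'$ be a junction. The states below its outgoing links interact only through $\pi_{u'}$. The attainable pairs of outflow and potential at $u'$ therefore form $\Gamma_{u'}$. A link $k\in O_{u'}$ can be full exactly when $f_k=c_k$ and $\pi_{u'}\in[T_k^-,T_{u'}^+]$. In that case $f_k=g_k(T_{u'}^+)$, and by Assumption 1 every other $k'\in O_{u'}$ carries $g_{k'}(T_{u'}^+)$. So the pairs attainable with $u'$ blocked form $\{c_{u'}\}\times J_{u'}$, and $g_{u'}=c_{u'}$ on $[T_{u'}^-,\infty)$.

The states in which $l$ is not queued give the pairs
$$\{(f,\sigma+a_l):\ (f,\sigma)\in\Gamma_{u'},\ f\le\bar f_l\}.\tag{6}$$
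Since $l$ is the only link entering $u'$, it can be queued exactly when $u'$ is blocked and $f_l<\bar f_l$. One then takes $\theta_{u'}=f_l$.

If $c_{u'}\ge\bar f_l$, this cannot happen. The set (6) is then $\Gamma_l$, and $l$ is full exactly when $f_l=\bar f_l$.

If $c_{u'}<\bar f_l$, the queued states have $f_l=c_{u'}$, any $\pi_{u'}\in J_{u'}$ and any $\tau_l\in(a_l,b_l(c_{u'})]$. They extend (6) at constant flow up to $T_l^+$, which gives $\Gamma_l$. The link is full exactly when $\tau_l=b_l(c_{u'})$.

In both cases the full states give $\{c_l\}\times J_l$, and the definition of $g_l$ gives the last claim. ∎

*Proof of Theorem 2.* By Theorem 1, a WE consists of states below the links of $O_o$ that share $\pi_o$ and satisfy (E1) and (E4) at the origin. Lemma 2 gives the first claim. The second follows because $\Gamma_o$ projects onto $[0,c_o]$.

By Lemma 2 and its proof, $f_l\le c_l$, with equality when $\Delta_l>a_l$. Also, $f_l=0$ when $\Delta_l<a_l$. These are the optimality conditions of the stated minimum-cost flow problem. ∎

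**Remark 1 (Comparison with [4]).** Consider a parallel network with unique bottlenecks, and let $l$ be the first link of route $p$. In the notation of [4], $g_l$ jumps from $0$ to $\bar z_p$ at $\tau_p^F$, and $J_l=\{\tau_p^S\}$. Theorem 2 then yields the cases of [4, Theorem 1], with two adjustments. The overloaded route is the one with the least $\tau_p^S$, which need not have the least index. Also, uniqueness can fail when $\Phi=\bar z_1+\dots+\bar z_k$. For instance, in [4, Example 2] with $\Phi=1000$, every travel time from 3.75 to 11.25 minutes occurs at some WE.

### C. Uniqueness

We now fix the graph and regard $(a_l,\bar f_l,N_l)_l$, the priorities and $\Phi$ as parameters. The exogenous flow ranges over all positive values, including those above the min-cut capacity.

**Theorem 3 (Networks with a generically unique WE).**

1. *If $\mathcal G$ is merge-free, then for almost all parameters Assumption 1 holds and all WEs have the same $(f,x)$. The throughput is $\min\{\Phi,c_o\}$, and the travel time is $\min\{T_o^+,\inf\{\sigma:g_o(\sigma)\ge\Phi\}\}$.*
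2. *Otherwise, on a nonempty open set of parameters, there are two WEs that differ in both throughput and travel time.*

*Proof.* 1) Call $T_l^+$ and the jump points of $g_l$ the *critical times* of $l$. Discard the parameters for which

- $\Phi$ is a value of $g_o$, or $\bar f_l$ is a value of $g_{u'}$ for some $l=(u,u')$; or
- two links with the same tail share a critical time.

Each step function takes finitely many values, $g_o$ does not depend on $\Phi$, and $g_{u'}$ does not depend on $\bar f_l$. Changing $a_l$ alone translates the critical times of $l$ and fixes those of the other links with the same tail. By Fubini's theorem, the discarded set is null.

For the remaining parameters, induction shows that each $J_e$ is a single point $T_e$. The condition of Assumption 1 then holds at every junction and also at $o$. As in Lemma 2, a blocked node $u$ has outflow $c_u$ and potential $T_u$.

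If $\Phi>c_o$, the origin is blocked, so $(|f|,\pi_o)=(c_o,T_o)$. If $\Phi<c_o$, it cannot be blocked. Then $|f|=\Phi$, and $\pi_o$ is the point where $g_o$ jumps across $\Phi$.

Now move down the tree. The outflow and potential of a node $u$ determine the flows on $O_u$, because at most one of the functions $g_l$ jumps at $\pi_u$. For a used link $l=(u,u')$, we have $\pi_{u'}=\min\{\pi_u-a_l,T_{u'}\}$. This determines $(f,x)$.

2) Take routes $\rho,\rho'$ that enter some junction by different links. Let $u$ be the node where they first separate. Let $u'$ be the next node of $\rho'$ that lies on $\rho$. Since $\rho'$ is simple, $u'$ comes after $u$ on $\rho$. Also $u'\ne t$, because $\rho'$ reaches it no later than the chosen junction. We obtain a subnetwork $H$ made of a possibly empty prefix from $o$ to $u$, two internally disjoint branches $A_1,A_2$ from $u$ to $u'$, and a nonempty suffix from $u'$ to $t$.

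Take $\Phi=4$ and equal priorities at each node. Give capacity 2 to the first link of $A_1$, capacity 3 to the first link of the suffix, and capacity 5 to all other links. Make $A_1$ strictly quicker than $A_2$ in free flow. Choose the storages on the branches so that
$$\beta=\min_{i=1,2}\ \sum_{l\in A_i}b_l(3/2)$$
exceeds the free-flow time of $A_2$. Consider two states in which the prefix is full and the suffix is not queued.

- In the first, a flow of 2 follows $A_1$ without queueing, and $A_2$ is empty. The saturated first link of $A_1$ blocks $u$.
- In the second, a flow of 3 blocks $u'$ and is split between the branches in proportion to their priorities at $u'$. Fill the links of each branch one at a time, starting downstream, until the branch takes time $\beta$. Both last links are then queued. One branch is entirely full, so $u$ is blocked.

In both states, set the level to $f_l/p_l$ at the head of each queued link $l$, and to $\infty$ elsewhere. Use least travel times within $H$ as potentials on $H$, and zero outside $H$. Give the links outside $H$ free-flow times larger than all these potentials. Then (E1)–(E4) hold for both states.

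The throughputs are 2 and 3. Increasing the branch storages makes $\beta$ arbitrarily large without changing the first state, so the travel times can be made different too. The construction uses only strict inequalities between parameters. It therefore persists under small perturbations, with the flows following the perturbed capacities and priorities. ∎

## IV. Beyond merge-free networks

Merges allow much more than two equilibria. For a map $P:[0,1]^n\to\mathbb R^n$, let $S(P)$ be the set of $y\in[0,1]^n$ such that, for all $j$,
$$P_j(y)>0\ \Rightarrow\ y_j=0,\qquad P_j(y)<0\ \Rightarrow\ y_j=1.\tag{7}$$
This is the solution set of the variational inequality defined by $P$ on the cube.

**Theorem 4 (Universality).** *Let $P_1,\dots,P_n,Q$ be polynomials in $n$ variables with rational coefficients. There is a rational $K>0$ with the following property. For every rational $\Phi>K$, there is an acyclic network with rational parameters, routes of at most eight links, min-cut capacity at least $2\Phi$, and $n$ marked links, such that the vector $y$ of flows on the marked links satisfies:*

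1. *over the fully transferring WEs, $y$ ranges exactly over $S(P)\cap\{Q\ge0\}$;*
2. *over the partially transferring WEs, $y$ ranges exactly over $S(P)\cap\{Q\le0\}$;*
3. *every WE with $Q(y)<0$ has throughput at most $K$.*

*For polynomials of bounded degree, $K$ and the network can be computed in polynomial time.*

We first reduce the polynomials to the two kinds of functions that traffic supplies. Flow conservation gives sums, and the travel time (3) of a full link gives reciprocals.

**Lemma 3.** *There are disjoint finite index sets $\mathcal A\supseteq\{1,\dots,n\}$ and $\mathcal B$, not containing $0$, and functions of $z\in[0,1]^{\mathcal A\cup\mathcal B}$ of the form*
$$G_i=\sum_j\omega_{ij}z_j-\gamma_i\quad(i\in\mathcal A\cup\{0\}),\qquad G_i=\frac8{2-z_{i^+}}-\frac4{2-z_{i^-}}-2\quad(i\in\mathcal B),$$
*with rational $\omega_{ij}\ge0$ and $\gamma_i>0$, and with $i^\pm\in\mathcal A$, such that the following hold for $G=(G_i)_{i\ne0}$.*

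- *(a) The map $z\mapsto y=(z_1,\dots,z_n)$ sends $S(G)$ onto $S(P)$, and $G_0(z)=Q(y)$ on $S(G)$.*
- *(b) The conditions (7) for $G_i$, $i\in\mathcal A$, alone force $z_{k^\pm}\le1/2$ for all $k\in\mathcal B$.*
- *(c) For every $j$ there is an $i$ with $\omega_{ij}=1$.*

*For bounded degree, the construction takes polynomial time.*

*Proof.* At first we allow arbitrary rational affine functions for the indices in $\mathcal A\cup\{0\}$. If $G_i$ is strictly increasing in $z_i$ and has a zero in $[0,1]$, its condition says exactly that $z_i$ is that zero. We use this to add variables that their own conditions determine as functions of $y\in[0,1]^n$. Call a function of $y$ *available* if it can be written as a rational affine combination of $y$ and such variables.

Let $\psi$ be available, with values in $[0,1]$. Add $i\in\mathcal B$ and $i',i^-,i^+\in\mathcal A$, with
$$G_{i'}=z_{i'}-\psi,\qquad G_{i^-}=z_{i^-}-z_{i'}/2,\qquad G_{i^+}=z_{i^+}-z_i/2.$$
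This ensures (b). After substitution,
$$G_i=\frac{16}{4-z_i}-\frac8{4-\psi}-2,$$
which is strictly increasing in $z_i$ and vanishes at $z_i=4\psi/(8-\psi)\in[0,1]$. Hence $1/(8-\psi)=(z_i+4)/32$ is available. By scaling, so is the reciprocal of any available function with values in $[7\lambda,8\lambda]$, for rational $\lambda>0$.

Let $\chi$ be available with $|\chi|\le1$. Then $15\pm\chi\in[14,16]$, and
$$\frac1{15+\chi}+\frac1{15-\chi}=\frac{30}{225-\chi^2}\in\Big[\frac18,\frac17\Big].$$
One more reciprocal makes $\chi^2$ available. The identity $\psi\psi'=(\frac{\psi+\psi'}2)^2-(\frac{\psi-\psi'}2)^2$ then makes all monomials available, and hence all polynomials. Each multiplication adds a bounded number of variables. Take $G_1,\dots,G_n,G_0$ to be the affine expressions for $P_1,\dots,P_n,Q$. This gives (a).

Finally, for each index $j\ne0$ introduced so far, add $\hat\jmath\in\mathcal A$ with $G_{\hat\jmath}=z_j+z_{\hat\jmath}-1$. Its condition forces $G_{\hat\jmath}=0$, and (c) holds. Add a large multiple of $\sum_jG_{\hat\jmath}$ to every other affine function. This gives the required signs and preserves (a) and (b). ∎

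*Proof of Theorem 4.* We build a network from Lemma 3, show that every WE yields a point of $S(G)$, and then prove the converse.

**1) The network.** In the list below, "time" means free-flow time. A *wide* link has capacity $2\Phi$ and storage $50\Phi$. A *road of capacity $c$* is a wide link followed by a link of capacity $c$, each of time 1. Unspecified storages and priorities take any admissible rational values.

Each $j\in\mathcal A\cup\mathcal B$ has a node $q_j$. The links entering $q_j$ are its *lanes*, and each lane has a weight. Let $W_j$ be their total weight. A lane of weight $\omega$ has priority $\omega/W_j$. Put $q_0=o$ and $W_0=1$. Every $q_i$ has an outgoing wide *main link* and an outgoing *probe* of capacity $W_i$. The connections are as follows.

- For $i\in\mathcal A\cup\{0\}$, a node $m_i$ is joined to $t$ by a wide link of time 4 and by a road of capacity $\gamma_i+W_i$. The main link of $q_i$ ends at $t$, and its probe ends at $m_i$. Their times are 4 and 1 if $i\in\mathcal A$, and 20 and 17 if $i=0$.
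- For each $\omega_{ij}>0$, a node $u_{ij}$ is fed from $o$ by a road of capacity $2\omega_{ij}$. It has a wide lane to $q_j$, of time 1 and weight $\omega_{ij}$. It also has a wide *overflow link* to $m_i$, of time 10.
- For $i\in\mathcal B$, the probe of $q_i$ ends at a node $r_i^+$ and the main link ends at a node $r_i^-$, both with time 1. Each $r_i^\pm$ is also fed from $o$ by a wide link of time 1, and its two incoming links have priority $1/2$. Its only outgoing link is a lane to $q_{i^\pm}$, of time 1, weight $\omega=5W_i$ and capacity $2\omega$. This lane has storage $8\omega$ for $r_i^+$ and $4\omega$ for $r_i^-$.

The weights are well defined, because for $i\in\mathcal B$ all lanes of $q_i$ come from nodes $u_{ki}$. By (c), every $W_j$ is positive. For each $j\le n$, mark an overflow link with $\omega_{ij}=1$. Set
$$K=1+2\sum_{j\ne0}W_j.$$

Routes visit the node types in the order $o,u,q_{\mathcal B},r,q_{\mathcal A},m,t$, possibly skipping some. So the network is acyclic and its routes have at most eight links. The main link of $o$ gives the bound on the min-cut capacity. The capacities of the roads to the nodes $u_{ij}$ and of the lanes leaving the nodes $r_i^\pm$ show that at most $K-1$ units of flow avoid both the main link and the probe of $o$.

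**2) From equilibria to solutions.** Take a WE, with least travel times as potentials. The main link of $o$ gives $\pi_o\le20$. A wide link carries at most $\Phi$ and has $b_l(\Phi)>25$, so it is never full. Hence $m_i$ and $u_{ij}$ are not blocked, and the links entering them are not queued.

In particular, the second link of a road is never queued. If the first link is queued, the second is full and therefore saturated. So a road takes time 2 unless it carries exactly its capacity. It follows that $\pi_{m_i}\in[2,4]$, with
$$\pi_{m_i}=2\ \text{ if }\ \mathrm{in}_{m_i}<\gamma_i+W_i,\qquad \pi_{m_i}=4\ \text{ if }\ \mathrm{in}_{m_i}>\gamma_i+W_i.\tag{8}$$

If $|f|=\Phi$, the main link or the probe of $o$ is used. If $|f|<\Phi$, that probe is full by (E4). In both cases $\pi_o\ge19$. Since $\pi_{u_{ij}}\le14$, the road to $u_{ij}$ carries exactly $2\omega_{ij}$.

For $j\neq0$, define
$$z_j=\max\{0,\ 2-\theta_{q_j}/W_j\}.$$
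Suppose the probe of $q_j$ is not queued. If $\theta_{q_j}<\infty$, the probe is full and hence saturated, so $\theta_{q_j}\ge W_j$. Thus
$$z_j\in[0,1],\quad\text{and the probe of $q_j$ is saturated if $z_j>0$.}\tag{9}$$
This applies to every $j\in\mathcal A$, and these indices also satisfy $\pi_{q_j}\le4$.

Consider the lane of weight $\omega$ from $r=r_i^\pm$ to $q_j$, where $j=i^\pm\in\mathcal A$. If it is queued, it carries $\omega\theta_{q_j}/W_j\ge\omega$. Queued or not, it therefore takes time at most $b_l(\omega)\le5$, and $\pi_r\le9$. The link from $o$ to $r$ is then queued, so the lane is full. Being saturated or queued, it carries
$$\min\{2\omega,\ \omega\theta_{q_j}/W_j\}=\omega(2-z_j).\tag{10}$$
By (3), the lanes leaving $r_i^+$ and $r_i^-$ take times
$$\frac8{2-z_{i^+}}-3\qquad\text{and}\qquad\frac4{2-z_{i^-}}-1.\tag{11}$$
Moreover $\theta_r\ge\omega=5W_i$, while the link from $q_i$ to $r$ carries at most $2W_i<\theta_r/2$. That link is not queued. So (9) also holds for every $j\in\mathcal B$, and $\pi_{q_j}\le10$ for all $j\ne0$.

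Now consider the lane leaving $u_{ij}$, with $\omega=\omega_{ij}$. If it is queued, it carries $\omega\theta_{q_j}/W_j$. If it is not, then $\pi_{u_{ij}}\le11$. Paths through the overflow link take at least 12, so the lane then carries all of $2\omega$. In both cases its flow is (10), and the overflow link carries $\omega_{ij}z_j$. In particular, the marked flows are $z_1,\dots,z_n$.

The flow through $q_j$ is $W_j(2-z_j)$, so
$$\text{the main link of $q_j$ is used if $z_j<1$.}\tag{12}$$
We claim that, for every $i$,
$$\begin{aligned}G_i(z)>0\ &\Rightarrow\ \text{the probe of $q_i$ is not saturated},\\ G_i(z)<0\ &\Rightarrow\ \text{the main link of $q_i$ is unused}.\end{aligned}\tag{13}$$

Let $i\in\mathcal A\cup\{0\}$, and let $\xi_i\le W_i$ be the flow on its probe. Then
$$\mathrm{in}_{m_i}-(\gamma_i+W_i)=G_i(z)+\xi_i-W_i.$$
The time to $t$ through the probe exceeds the time through the main link by $\pi_{m_i}-3$. If $G_i>0$ and $\xi_i=W_i$, then (8) makes the used probe strictly slower, which is impossible. If $G_i<0$, then (8) makes the main link strictly slower. This proves (13) for these indices.

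Together, (9), (12) and (13) give the conditions (7) for all $G_i$ with $i\in\mathcal A$. Let $i\in\mathcal B$. By (b) and (12), $\pi_{q_{i^+}}=\pi_{q_{i^-}}=4$. Then (11) gives $\pi_{r_i^+}-\pi_{r_i^-}=G_i(z)$, which proves (13) for $i$. Hence $z\in S(G)$.

By (a), $y\in S(P)$ and $G_0(z)=Q(y)$. Apply (13) at the origin. If $Q(y)>0$, the origin is not blocked, so $|f|=\Phi$. If $Q(y)<0$, then $|f|\le K<\Phi$. This proves statement 3 and one inclusion in each of statements 1 and 2.

**3) From solutions to equilibria.** Let $z\in S(G)$. Send $2\omega_{ij}$ to each $u_{ij}$, and $\omega_{ij}z_j$ on its overflow link. Send $\omega(2-z_j)$ on each lane of weight $\omega$ into $q_j$. Put $\theta_{q_j}=W_j(2-z_j)$ if $z_j>0$.

For $i\in\mathcal A\cup\{0\}$, send $\xi_i=[W_i-G_i]_0^{W_i}$ on the probe and set
$$\pi_{m_i}=\begin{cases}2,&G_i<0,\\3,&0\le G_i\le W_i,\\4,&G_i>W_i.\end{cases}$$
In these three cases the inflow of $m_i$ is respectively below, equal to and above the capacity of its road. Send as much as possible on the road and the rest on the wide link. For $i\in\mathcal B$, send $\xi_i=W_i$ on the probe if $G_i\le0$, and $\xi_i=0$ otherwise. For $i\neq0$, the main link carries $W_i(2-z_i)-\xi_i\ge0$. This is zero when $G_i<0$, since then $z_i=1$.

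Define the remaining potentials in the following order.

- Put $\pi_o=\min\{20,17+\pi_{m_0}\}$, and $\pi_{q_i}=\min\{4,1+\pi_{m_i}\}$ for $i\in\mathcal A$.
- Let $i\in\mathcal B$. By (b), $G_{i^\pm}\ge0$, so $\pi_{q_{i^\pm}}=4$. Let $\pi_{r_i^\pm}$ be 4 plus the corresponding time in (11), and put $\pi_{q_i}=1+\min\{\pi_{r_i^+},\pi_{r_i^-}\}$.
- Put $\pi_{u_{ij}}=10+\pi_{m_i}$ if $z_j>0$, and $\pi_{u_{ij}}=1+\pi_{q_j}$ otherwise.

With these choices, main links, probes and overflow links have $\Delta_l\le a_l$, with equality when they are used. A lane into $q_j$ has $\Delta_l=1$ if $z_j=0$. If $z_j>0$, it is queued and carries $p_l\theta_{q_j}$. In that case $G_j\le0$, so the saturated probe blocks $q_j$.

The lane leaving $r=r_i^\pm$ is full. Let the queued link from $o$ to $r$ carry the flow needed for conservation, which is at least $3W_i$, and let $\theta_r$ be twice this flow. The link from $q_i$ carries at most $2W_i$, so (E2) holds at $r$.

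A road with a potential drop above 2 carries its capacity. Place the excess time on its first link, and set the level of its middle node equal to that capacity. Set all remaining levels to $\infty$.

It remains to choose the flow on the main link of $o$. If $G_0\ge0$, then $\pi_o=20$, and this link can carry what is needed to make $|f|=\Phi$. If $G_0\le0$, the probe of $o$ is saturated, and we can leave the main link empty, so that $|f|\le K<\Phi$. In either case, wide links carry at most $\Phi$ and take time at most 20, so they satisfy (E3). All of (E1)–(E4) now hold. Theorem 1 and (a) give the remaining inclusions.

The construction has size polynomial in that of the system in Lemma 3 and in the encoding length of $\Phi$. ∎

The first consequence answers the question of [4] about a formulation like the classical one.

**Corollary 1.** *There are games with rational data, all of whose WEs are fully transferring, in which*

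1. *the set of WE flows is disconnected, and so is not a projection of the solution set of any convex program; or*
2. *some link has the same flow at every WE, and this number cannot be expressed by radicals over $\mathbb Q$.*

*Both cases occur.*

*Proof.* Take $n=1$ and $Q=1$. For $P=\frac12-y$, we have $S(P)=\{0,\frac12,1\}$. For $P=-y^5+4y-2$, the set $S(P)$ consists of the only root of $P$ in $(0,1)$. This quintic is irreducible by Eisenstein's criterion and has exactly three real roots, so its Galois group is $S_5$. ∎

For the second consequence, recall two complexity classes. FIXP consists of the search problems that reduce to finding a fixed point of a self-map of a polytope, given by a circuit over $\{+,-,\times,\div,\max,\min\}$ with rational constants. The reductions run in polynomial time and recover each output coordinate as a rational affine function of one coordinate. Computing an exact Nash equilibrium of a three-player game is FIXP-complete [14].

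The class $\exists\mathbb R$, which contains NP, consists of the problems that reduce in polynomial time to the existential theory of the reals. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[\frac12,2]$ [15].

**Corollary 2.** *For games with rational data:*

1. *computing the exact flows and densities of some WE is FIXP-complete;*
2. *deciding whether a fully transferring WE exists is $\exists\mathbb R$-complete, and so is deciding whether a partially transferring WE exists;*
3. *for every fixed rational $\varepsilon\in(0,1)$, it is $\exists\mathbb R$-hard to distinguish games with a fully transferring WE from games in which every WE has throughput at most $\varepsilon\Phi$.*

*The hardness claims hold on acyclic networks with routes of at most eight links and $\Phi$ at most half the min-cut capacity.*

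*Proof.* 1) The map (5) is a circuit of polynomial size, and each of its fixed points yields a WE. Appending the coordinates $x_l\mapsto[f_l\tau_l/L_l]_0^{\bar x_l}$ proves membership.

For hardness, take a three-player game. Let $y_{is}$ be the weight that player $i$ puts on action $s$, and let $U_{is}(y)$ be the payoff of that action, a quadratic polynomial. After an increasing affine change of these polynomials, $0<U_{is}<1$ on the whole cube. Add variables $\lambda_i\in[0,1]$. Attach the polynomial $\lambda_i-U_{is}$ to $y_{is}$, and the polynomial $1-\sum_sy_{is}$ to $\lambda_i$.

Consider a solution of (7). If $\sum_sy_{is}<1$, then $\lambda_i=0$ and all $y_{is}=1$. If $\sum_sy_{is}>1$, then $\lambda_i=1$ and all $y_{is}=0$. Both are impossible, so the sum is 1. If $y_{is}>0$ and $s'\ne s$, then $y_{is'}<1$ and $U_{is}\ge\lambda_i\ge U_{is'}$. Thus $y$ is a Nash equilibrium. By Theorem 4, it can be read from the marked links of any WE.

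2) and 3) Conditions (E1)–(E4) form a semialgebraic description of polynomial size, with a binary variable for each infinite level. This proves membership.

Given a system as in [15], rescale its variables to $[0,1]$. Let $Z(y)$ be the sum of the squared residuals of its equations, and take $P=0$. With $Q=-Z$, a fully transferring WE exists exactly when the system is solvable. If it is not solvable, every WE has throughput at most $K$, and we choose $\Phi=K/\varepsilon$. With $Q=Z$, a partially transferring WE exists exactly when the system is solvable. ∎

## V. Concluding remarks

With FIFO diverges and priority merges, the game of [4] has an equilibrium on every single origin–destination network. Merge-free networks retain, for generic parameters, a unique equilibrium, an explicit solution and a linear programming formulation. Generic uniqueness fails on every other topology. On general networks, finding an equilibrium is as hard as finding an exact Brouwer fixed point.

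Several questions remain open. The construction of Section IV uses unequal priorities and crossing routes, so it does not settle the complexity for series-parallel networks or for demand-proportional merges. The existence proof uses a single potential to exclude gridlock, and does not cover several destinations. Finally, our results are static, and they do not say which equilibria a dynamic route choice process selects.
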